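\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\Ab}{\mathcal A}
\newcommand{\Ls}{\mathcal L}
\newcommand{\data}{\mathfrak D}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{Bayesian Spatial Domain Partitioning at Arbitrary Resolution:\\ Minimax Adaptation and Credible Sets for Spanning Tree Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
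Spanning tree priors partition a spatial domain by cutting a random spanning tree of a $K\times K$ grid of blocks. Their existing theory treats $K$ as a smoothing parameter: the grid must be coarse, and it must be tuned to the unknown number of clusters and signal strength. We show that the uniform spanning tree prior needs no such tuning. On every sufficiently fine grid, including grids with far more blocks than observations, the posterior selects the appropriate spatial scale itself. It contracts at the minimax rate, with no logarithmic factor, and adapts to the size of the jumps and the length or fractal dimension of the boundaries. The grid size enters only through an additive logarithmic term. The same posterior adapts locally to arbitrary bounded coefficient fields, up to one logarithm. Under a non-degeneracy condition we prove a matching lower bound on the posterior spread. Hence credible balls, enlarged by a constant factor, have optimal radius and frequentist coverage tending to one, and they yield a consistent estimator of the number of clusters. The proofs replace the counting of partitions by estimates for the uniform spanning tree that hold uniformly in the grid size.
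\end{abstract}

\section{Introduction}

In spatially clustered regression, one observes a response $y_i=x_i^T\theta_0(s_i)+e_i$ and a covariate $x_i\in\mathbb R^d$ at each of $n$ locations $s_i$ in a planar domain. The coefficient field $\theta_0$ is constant on each of $k_0$ unknown regions. Priors based on decision trees \cite{DMS} or Voronoi cells \cite{KR} restrict the shapes of the regions. Priors that cut a random spanning tree \cite{TAL,LSM} only require them to be connected. Huang and Sang \cite{HS} place the tree on a $K\times K$ grid of blocks, so that it partitions the whole domain and can be used for prediction. They call the model Spat-RPM.

The consistency theorem in \cite{HS} depends on careful tuning. Let $r_n$ measure the size of the jumps of $\theta_0$, and let $\lambda$ be the Poisson parameter for the number of clusters. The theorem needs
\[
K\ll k_0^{-1/2-1/d}\,r_n\,(n/\log n)^{1/2},\qquad \log(1/\lambda)\gg K^2\log n .
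\]
Its best rate for the partition is $k_0^{1+3/d}r_n^{-1}n^{-1/2}$ times a power of $\log n$, and reaching it requires pilot estimates of $(k_0,r_n)$. The upper bound on $K$ is explained there as a trade-off between approximation error and the size of the partition space. Extensions to feature selection \cite{HPSL} and generalized posteriors \cite{BS} also prescribe the order of $K$. Huang, Peng and Sang \cite{HPS} obtain a faster rate and adaptation to $k_0$ by changing the prior, so that the partition space shrinks further. Their construction uses prior information on the size of the boundary. To our knowledge, frequentist coverage of credible sets \cite{WG} has not been established for any of these models.

We prove that, for estimation, Spat-RPM has no such trade-off. The data can locate a jump of size $r_n$ to within $w_n=(r_n\sqrt n)^{-1}$. Once the blocks are smaller than a constant multiple of $w_n$, the squared error of the posterior is at most of order
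\[
\{N_n+k_0\log(nK)\}/n,
\]
where $N_n$ is essentially the number of squares of side $w_n$ needed to cover the true boundaries (Theorem \ref{th:main}). The term $N_n/n$ is minimax (Theorem \ref{th:minimax}). One fixed choice, such as $K=\lceil\sqrt n\log n\rceil$ and $\lambda=1/n$, therefore serves for strong and vanishing signals, for few and many clusters, and for smooth and fractal boundaries. It also serves when $\theta_0$ is not piecewise constant (Theorem \ref{th:general}). Finally, the posterior is not concentrated in any ball of much smaller radius (Theorem \ref{th:spread}), which gives coverage of credible balls. For comparison, the rate $n^{-1/2}$ for a fixed jump across a Lipschitz curve is classical \cite{KT}. Adaptive Bayesian rates, with logarithmic factors, are known for a star-shaped boundary \cite{LG} and for regression trees \cite{RP}.

Two obstacles appear on a fine grid. First, the spanning tree weight of a partition decays exponentially in its number of boundary edges \cite{PT}, so comparison with a single reference partition is too costly. Second, typical prior boundaries are fractal \cite{LSW,Ev}, and the partitions are far too many for a union bound. We show instead that the tree follows a boundary to accuracy $w$ at a constant cost per square of side $w$, whatever $K$ is. We also show that a cluster which meets a square usually contains a smaller square of comparable size nearby. A quadtree argument turns the second fact into tests.

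These estimates build on Wilson's algorithm \cite{Wi}, Schramm's filling argument \cite{Sc} (see also \cite{BM}), and the comparison with wired trees used in \cite{ABNW}. Cannon, Pegden and Tucker-Foltz \cite{CPT} proved that a uniform spanning tree approximates a fixed planar partition to a fixed accuracy with probability bounded below. Our prior mass bound is a quantitative counterpart. The statistical argument follows the testing scheme of \cite{GGV}. Deducing coverage from a lower bound on the posterior spread is in the spirit of \cite{Ca,RS}.

Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. All proofs are in the Supplementary Material that follows.

\section{Methodology}\label{sec:model}

\subsection{A prior model for partitions}

Divide $\D=[0,1)^2$ into $K^2$ half-open square blocks, where $K\ge2$. We identify a block with its center. Let $\mathcal G=(\V,\mathcal E)$ be the grid graph joining blocks that share a side. The prior of \cite{HS} draws a uniform spanning tree $\T$ of $\mathcal G$ and, independently, an integer $k$ with
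\begin{equation}\label{eq:pois}
p(k)\propto\lambda^k/k!,\qquad 1\le k\le K^2 .
\end{equation}
It then cuts a uniformly chosen set of $k-1$ edges of $\T$. Each remaining component is a union of blocks, called a cluster. The clusters form a partition $\pi=\{\D_1,\dots,\D_k\}$ of $\D$.

\subsection{The regression model and prediction at new locations}

Let the noise level $\sigma$ have prior $\nu$. Given $\pi$, $\sigma$ and the design $\{(s_i,x_i)\}$, the coefficients have independent $g$-priors,
\begin{equation}\label{eq:gprior}
\theta_j\sim N\Big(0,\ \gamma n\sigma^2\big\{\textstyle\sum_{s_i\in\D_j}x_ix_i^T\big\}^{\dagger}\Big),
\end{equation}
where $\dagger$ denotes the pseudoinverse. The field $\theta(s)=\sum_j\theta_j\I(s\in\D_j)$ is the predicted coefficient at $s$. The responses are modeled as independent $N(x_i^T\theta(s_i),\sigma^2)$. If $\nu$ is a point mass, this is exactly Spat-RPM. We write $\Pi$ for the prior given the design, and $\Pi(\cdot\mid\data)$ for the posterior given the data $\data$.

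\section{Main result}\label{sec:main}

\subsection{Notations}

Distances $|s-s'|$ in the plane use the supremum norm, and $B(s,t)=\{s'\in\D:|s-s'|\le t\}$. The norm $\|\cdot\|$ is Euclidean. For a set, $|\cdot|$ is area or cardinality. Put $\osc(E)=\sup_{s,s'\in E}\|\theta_0(s)-\theta_0(s')\|$ and
\[
r_n=\osc(\D),\qquad w_n=\min\{1,(r_n\sqrt n)^{-1}\}.
\]
A constant $A\ge2$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $A$ and $d$, and they may change between occurrences. The truth and the hyperparameters may depend on $n$ in any way compatible with the assumptions. Limits of posterior probabilities are in probability as $n\to\infty$.

We compare fields by
\[
\Ls(\theta,\theta')=\int_\D\min\{\|\theta(s)-\theta'(s)\|^2,1\}\,ds ,
\]
whose square root is a metric. We truncate because \eqref{eq:gprior} can be arbitrarily diffuse on a cluster with few observations. If $\|\theta_0\|\le A$ and $\theta(s)$ is projected onto the ball of radius $A$, its ordinary integrated squared error is at most $4A^2\Ls(\theta,\theta_0)$. We compare partitions by the metric of \cite{HS},
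\[
\epsilon(\pi,\pi')=\epsilon_1(\pi,\pi')+\epsilon_1(\pi',\pi),\qquad
\epsilon_1(\pi,\pi')=1-\sum_{E\in\pi}\max_{E'\in\pi'}|E\cap E'| .
\]

\subsection{Assumptions and main theorems}

\begin{assumption}\label{as:data}
The pairs $(s_i,x_i)$ are independent. Each $s_i$ has a density on $\D$ with values in $[1/A,A]$. Also $\|x_i\|\le A$ and $\E(x_ix_i^T\mid s_i)\succeq I_d/A$. The responses are $y_i=x_i^T\theta_0(s_i)+e_i$, where the $e_i$ are i.i.d.\ $N(0,\sigma_0^2)$ and independent of the design, $\sigma_0\in[1/A,A]$, and $\theta_0$ is measurable with $\sup_s\|\theta_0(s)\|\le A$.
\end{assumption}

\begin{assumption}\label{as:hyper}
We have $\gamma\in[1/A,A]$. The prior $\nu$ is supported in $[1/A,A]$, and $\nu\{|\sigma-\sigma_0|\le1/n\}\ge n^{-A}$. Finally $K\ge C_0/w_n$, where $C_0$ is a sufficiently large constant depending only on $A$.
\end{assumption}

The condition on $\nu$ covers a known variance, and an unknown variance with a prior density bounded below. There is no upper bound on $K$. Since $r_n\le2A$, any $K\gg\sqrt n$ satisfies the lower bound for every truth.

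In the piecewise constant case, write $\pi_0=\{\D_{1,0},\dots,\D_{k_0,0}\}$ for the true partition. Let $\Gamma=\bigcup_l\partial\D_{l,0}$, which includes $\partial\D$, and let $d_\Gamma(s)=\dist(s,\Gamma)$. Call a point $s$ \emph{deep} if $d_\Gamma(s)\ge Aw_n$.

\begin{assumption}\label{as:shape}
The field $\theta_0$ takes distinct constant values $\theta_{l,0}$ on the regions $\D_{l,0}$. Each region contains a deep point. Any two deep points of one region are joined by a path on which $d_\Gamma\ge w_n/A$.
\end{assumption}

No finite boundary length is assumed. The size of the boundary is measured by
\begin{equation}\label{eq:H}
N_n=\int_\D\frac{ds}{\{w_n+d_\Gamma(s)\}^2},\qquad H_n=N_n+k_0\log(nK).
\end{equation}
If $|\{d_\Gamma\le t\}|\le Pt^{2-\alpha}$ for all $t>0$, with $1\le\alpha<2$, then $N_n\le CPw_n^{-\alpha}$. For rectifiable boundaries, $\alpha=1$ and $P$ is the order of their length. Our condition on $\lambda$ is
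\begin{equation}\label{eq:lambda}
n^{-A}\le\lambda\le n^{-1/A}H_n .
\end{equation}
It always allows $\lambda=1/n$. It allows a fixed $\lambda$ whenever $H_n$ grows like a power of $n$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:data}--\ref{as:shape} and \eqref{eq:lambda},
\[
\Pi\{\Ls(\theta,\theta_0)\le CH_n/n\mid\data\}\to1 .
\]
\end{theorem}

The term $N_n/n$ cannot be improved. Let $\Theta(r,N)$ be the set of fields bounded by $A$ that satisfy Assumption \ref{as:shape} with $k_0=2$, $r_n=r$ and $N_n\le N$.

\begin{theorem}\label{th:minimax}
Let the design and noise satisfy Assumption \ref{as:data}. Suppose $Cn^{-1/2}\le r\le2A$ and $Cr\sqrt n\le N\le r^2n$. Then for all estimators $\hat\theta$ and $\hat\pi$,
\[
\sup_{\theta_0\in\Theta(r,N)}\mathbb P\{\Ls(\hat\theta,\theta_0)\ge cN/n\}\ge c,\qquad
\sup_{\theta_0\in\Theta(r,N)}\mathbb P\{\epsilon(\hat\pi,\pi_0)\ge cN/(nr^2)\}\ge c .
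\]
\end{theorem}

Thus a single posterior is minimax in $\Ls$, up to a constant, over all these classes with $N\ge\log(nK)$. For a bounded number of regions whose boundaries have dimension $\alpha$, the rate is $(r_n\sqrt n)^\alpha/n$. It is unchanged for every $K$ from $C_0r_n\sqrt n$ up to $\exp\{(r_n\sqrt n)^\alpha\}$, provided $(r_n\sqrt n)^\alpha\ge\log n$.

For the partition, put $\Delta_n=\min\{1,\min_{l\ne l'}\|\theta_{l,0}-\theta_{l',0}\|\}$ and $a_n=\min_l|\D_{l,0}|$.

\begin{corollary}\label{cor:part}
Let Assumptions \ref{as:data}--\ref{as:shape} hold.

(a) Under \eqref{eq:lambda}, $\Pi\{\epsilon_1(\pi,\pi_0)\le CH_n/(n\Delta_n^2)\mid\data\}\to1$.

(b) If instead $C_*H_n\le\log(1/\lambda)\le na_n\Delta_n^2/C_*$, with $C_*$ a sufficiently large constant, then
\[
\Pi\{k=k_0,\ \epsilon(\pi,\pi_0)\le CH_n/(n\Delta_n^2)\mid\data\}\to1 .
\]
\end{corollary}

Part (a) says that, apart from a small area, each sampled cluster lies in one true region. It does not exclude the splitting of a region. Part (b) uses a strong penalty, as in \cite{HS}, to exclude this.

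\begin{remark}\rm
Consider the setting of \cite{HS}, namely their condition (9) and Assumptions 1--4, with bounded coefficients. Their shape conditions imply Assumption \ref{as:shape} and $|\{d_\Gamma\le t\}|\le Ck_0^{1/2}t$. For polynomially bounded $K$ we get $H_n\le Ck_0^{1/2}r_n\sqrt n$, and a fixed $\lambda$ is allowed. The rates compare as follows.
\[
\begin{array}{l|cc}
 & r_n^{-2}\times\text{squared error} & \text{partition error}\\ \hline
\text{\cite{HS}, omitting logarithms} & k_0^{1+3/d}r_n^{-1}n^{-1/2} & k_0^{1+3/d}r_n^{-1}n^{-1/2}\\
\text{Theorem \ref{th:main} and Corollary \ref{cor:part}} & k_0^{1/2}r_n^{-1}n^{-1/2} & k_0^{1/2+2/d}r_n^{-1}n^{-1/2}
\end{array}
\]
The lower bound on $K$ has the right order. If the boundary is a diagonal of $\D$, every field that is constant on blocks has loss at least $cr_n^2/K$. So the optimal rate is unattainable on the coarse grids required in \cite{HS}.
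\end{remark}

We next drop Assumption \ref{as:shape}. Define a local scale and a complexity by
\begin{equation}\label{eq:rho}
\rho(s)=\sup\{t\in(0,1]:t\,\osc(B(s,t))\le n^{-1/2}\},\qquad D_n=\int_\D\rho(s)^{-2}\,ds .
\end{equation}
At scale $\rho(s)$, the variation of $\theta_0$ near $s$ balances the noise in a local average. Thus $D_n$ plays the role of the number of cells in an ideally adapted quadtree; compare \cite{Do}.

\begin{theorem}\label{th:general}
Let Assumptions \ref{as:data} and \ref{as:hyper} hold, and let \eqref{eq:lambda} hold with $H_n$ replaced by $D_n\log(nK)$. Then
\[
\Pi\{\Ls(\theta,\theta_0)\le CD_n\log(nK)/n\mid\data\}\to1 .
\]
\end{theorem}

For example, a H\"older field of order $\beta\in(0,1]$ has $D_n=O(n^{1/(\beta+1)})$. For polynomially bounded $K$, the rate is then $n^{-\beta/(\beta+1)}\log n$, which is minimax up to the logarithm.

Coverage needs a lower bound on the posterior spread. For this we assume that a fixed share of the boundary is visible at scales just above $w_n$.

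\begin{assumption}\label{as:visible}
We have $Kw_n\to\infty$. For each fixed $u\ge1$ and all large $n$, the following holds with $t=uw_n$. There are at least $A^{-1}u^{-2+1/A}H_n$ points $z_j\in\D$ whose balls $B(z_j,3t)$ are disjoint. Each $B(z_j,t)$ contains two axis-parallel squares of side $t/A$ on which $\theta_0$ is constant, with values at least $r_n/A$ apart.
\end{assumption}

Assumption \ref{as:shape} and the geometric part of Assumption \ref{as:visible} hold, for a suitable $A$, when $\theta_0$ is a bounded multiple of a fixed non-constant field with connected Lipschitz regions and $r_n\sqrt n\ge\log(nK)$. They also hold for the inside and outside of a von Koch snowflake.

\begin{theorem}\label{th:spread}
Under Assumptions \ref{as:data}--\ref{as:visible} and \eqref{eq:lambda},
\[
\sup_g\ \Pi\{\Ls(\theta,g)\le cH_n/n\mid\data\}\to0,
\]
where the supremum is over all measurable fields $g$.
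\end{theorem}

Taking $g=\theta_0$ shows that $H_n/n$ is the exact contraction rate at each such truth. In particular, the posterior does not contract faster when the boundary is smoother than Lipschitz, even if it is a straight line.

Fix a credibility level $b_0\in(0,1)$ and let $\hat\theta$ be a posterior draw. Let $\hat R$ be the smallest number with $\Pi\{\Ls^{1/2}(\theta,\hat\theta)\le\hat R\mid\data\}\ge b_0$. Define the enlarged ball
\[
\mathcal C(M)=\{g:\Ls^{1/2}(g,\hat\theta)\le M\hat R\}.
\]
For a sequence $M_n$, let $\hat k$ be the smallest number of distinct values taken by a field in $\mathcal C(M_n)$. Let $\hat\pi$ consist of the level sets of a $\hat k$-valued field nearest to $\hat\theta$. Finding this field is a weighted $k$-means problem, with truncated loss, for the coefficients of $\hat\theta$. Merging of posterior clusters is used for mixture models in \cite{GHN}.

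\begin{corollary}\label{cor:cover}
Under the conditions of Theorem \ref{th:spread}, with probability tending to one,
\[
cH_n/n\le\hat R^2\le CH_n/n\qquad\text{and}\qquad\theta_0\in\mathcal C(C).
\]
If also $M_n\to\infty$ and $M_n^2H_n=o(na_n\Delta_n^2)$, then with probability tending to one $\hat k=k_0$ and $\epsilon(\hat\pi,\pi_0)\le CH_n/(n\Delta_n^2)$.
\end{corollary}

\begin{remark}\rm
We do not prove that the unmerged number of clusters concentrates at $k_0$ under \eqref{eq:lambda}. Unlike \cite{HS}, we require the prior for $\sigma$ to charge a neighborhood of $\sigma_0$. The constants are not numerically calibrated. The results concern the exact posterior under the uniform spanning tree, and do not address minimum spanning tree priors or the cost of sampling. Computation remains a reason to keep $K$ small.
\end{remark}

\bigskip
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
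\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}
\begin{center}\large\bf Supplementary Material\end{center}

\noindent Section \ref{s:frame} states three statistical propositions and three graph propositions. Section \ref{s:thms} proves the main results from the statistical propositions. Sections \ref{s:evid}--\ref{s:anti} prove those from the graph propositions, which are proved in Section \ref{s:graph}. Throughout, $n$ is sufficiently large.

\section{Proof framework}\label{s:frame}

\subsection{Additional notations and definitions}

Write $f=\theta-\theta_0$ and $f_i=x_i^Tf(s_i)$. Given the design, the likelihood ratio $\Lambda(\theta,\sigma)$ with respect to the truth has expectation one, and
\begin{equation}\label{eq:LR}
\log\Lambda(\theta,\sigma)=\log\Lambda(\theta_0,\sigma)+\sigma^{-2}\sum_i(e_if_i-f_i^2/2).
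\end{equation}
Let $\Pi_k$ be the prior given $k$, and let $Z_k=\int\Lambda\,d\Pi_k$.

The function $t\mapsto t\osc(B(s,t))$ is nondecreasing, and $B(s',t-|s-s'|)\subset B(s,t)$. Hence $\rho$ is $1$-Lipschitz, and $w_n\le\rho\le1$. Under Assumption \ref{as:shape} also $\rho\ge d_\Gamma$, so $D_n\le4N_n$.

Dyadic squares $Q\subset\D$ are half-open and have side $t_Q\in\{1,1/2,\dots\}$. Put $Q^{[a]}=\{s\in\D:\dist(s,Q)\le at_Q\}$. A \emph{quadtree} is a finite, possibly empty, set of dyadic squares that is closed under taking parents. There are at most $16^b$ quadtrees with $b$ squares: list, in breadth-first order, which children of each square are present.

Let $L\ge1$ be a large constant, fixed in Section \ref{s:test}, and put $h_Q=L/(t_Q\sqrt n)$. Call $Q$ \emph{active} if $h_Q\le1$ and $\sup_Q\|f\|>h_Q$. The active squares form a quadtree $\B(\theta)$. For any quadtree $\B$, define
\[
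g_\B(s)=L^2/n+4\sum_{Q\in\B}h_Q^2\,\I(s\in Q).
\]
Then
\begin{equation}\label{eq:env}
\min\{\|f\|^2,1\}\le g_{\B(\theta)}\le7,\qquad n\int g_\B=L^2(1+4|\B|).
\end{equation}
For the first inequality, take the smallest active square $Q$ containing $s$. Either $2h_Q>1$, or $\|f(s)\|\le2h_Q$ because the child containing $s$ is not active. If no active square exists, then $\|f\|\le L/\sqrt n$. The second inequality is a geometric sum. To bound the loss, it therefore suffices to bound $|\B(\theta)|$.

\subsection{Statistical propositions}

\begin{proposition}\label{p:evid}
Let Assumptions \ref{as:data} and \ref{as:hyper} hold.

(a) Under Assumption \ref{as:shape}, $Z_{k_0}\ge\exp(-CH_n)$ with probability tending to one.

(b) In general, there is a nonrandom $k_*\le CD_n$ such that $Z_{k_*}\ge\exp\{-CD_n\log(nK)\}$ with probability tending to one.
\end{proposition}

\begin{proposition}\label{p:test}
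Let Assumptions \ref{as:data} and \ref{as:hyper} hold, and allow any prior on $k$. There is a constant $C_1$ such that, for $\bar k\ge1$ and $t\ge C_1(D_n+\bar k\log n)$, with probability at least $1-Ce^{-t/2}$,
\[
\int_{\{k\le\bar k,\ |\B(\theta)|\ge t\}}\Lambda\,d\Pi\le e^{-t/2}.
\]
\end{proposition}

\begin{proposition}\label{p:anti}
Let Assumptions \ref{as:data}--\ref{as:visible} hold. For all $M,M'>0$ there is $\kappa=\kappa(A,M,M')>0$ with the following property. For large $n$, every design, and every field $g$ with $\Ls(g,\theta_0)\le MH_n/n$,
\[
\Pi\{\Ls(\theta,g)\le\kappa H_n/n,\ k\le MH_n/\log n\}\le e^{-M'H_n}.
\]
\end{proposition}

\subsection{Graph propositions}

A \emph{box} is a set $\V(z,t)=\V\cap B(z,t)$ with $z\in\V$. Sets of vertices are \emph{separated} if they are disjoint and no edge joins two of them. Write $\T|_U$ for the subgraph of $\T$ induced on $U$. None of the constants $R(p)$ and $\eta(p)$ below depends on $K$.

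\begin{proposition}\label{p:local}
For every $p\in(0,1)$ there is $R(p)\ge3$ with the following property. Suppose that $U_j=\V(z_j,R(p)t_j)$, $j\le m$, are separated. The probability that, for every $j$, the box $\V(z_j,t_j)$ meets more than one component of $\T|_{U_j}$ is at most $p^m$.
\end{proposition}

A \emph{chain in $U$} is a nonempty family of boxes $\V(z_i,t_i)$ whose intersection graph is connected and which satisfy $\V(z_i,R_0t_i)\subset U$, where $R_0=R(1/2)$.

\begin{proposition}\label{p:plant}
Let $U_1,\dots,U_k$ be separated. Let $C_j$ be the union of a chain in $U_j$, with $m$ boxes in total. There is a law $\mathbb Q$ on partitions such that $\Pi_k(\pi)\ge2^{-m}K^{-5k}\,\mathbb Q(\pi)$ for all $\pi$, and such that $\mathbb Q$ has the following form. First draw subtrees $\tau_j$ with $C_j\subset\tau_j\subset U_j$. Given these, cluster $j$ contains $\tau_j$. A vertex $v$ belongs to cluster $j$ with the probability that random walk on $\mathcal G$ from $v$ first meets $\bigcup_i\tau_i$ in $\tau_j$.
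\end{proposition}

\begin{proposition}\label{p:thin}
For every $p\in(0,1)$ there is a negative power of two $\eta=\eta(p)$, and for each dyadic square $Q$ there is an event ``$Q$ is thin'' determined by $\T$, such that:

(a) if $Q_1^{[8]},\dots,Q_m^{[8]}$ are disjoint, then all of $Q_1,\dots,Q_m$ are thin with probability at most $p^m$;

(b) if $Q$ is not thin and no cut edge has its midpoint in $Q^{[8]}$, then every cluster that meets $Q$ contains a dyadic square of side $\eta t_Q$ lying in $Q^{[8]}$.
\end{proposition}

\section{Proofs of main results}\label{s:thms}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:general}}

For Theorem \ref{th:main}, put $H=H_n$ and $k_*=k_0$. For Theorem \ref{th:general}, put $H=D_n\log(nK)$ and take $k_*$ from Proposition \ref{p:evid}(b). In both cases $H\ge\log n$, $D_n\le4H$ and $k_*\log(nK)\le CH$.

The normalizing constant in \eqref{eq:pois} lies between $\lambda$ and $\lambda e^\lambda$. By \eqref{eq:lambda} and $k_*\le K^2$, we get $p(k_*)\ge e^{-\lambda}\lambda^{k_*-1}/k_*!\ge e^{-CH}$. Proposition \ref{p:evid} then gives, with probability tending to one,
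\begin{equation}\label{eq:Z}
\int\Lambda\,d\Pi\ge e^{-C_2H}.
\end{equation}
Let $\bar k=M_0H/\log n$ with $M_0\ge1$. Then $e\lambda/\bar k\le n^{-1/(2A)}$, so
\[
\Pi(k>\bar k)\le\lambda^{-1}(e\lambda/\bar k)^{\bar k}\le n^Ae^{-M_0H/(2A)}\le e^{-(C_2+2)H}
\]
when $M_0$ is large. By Markov's inequality and \eqref{eq:Z}, $\Pi(k>\bar k\mid\data)\to0$. Apply Proposition \ref{p:test} with $t=M_1H$, where $M_1\ge\max\{C_1(4+M_0),2C_2+2\}$. We obtain
\begin{equation}\label{eq:S}
\Pi(\mathcal S\mid\data)\to1,\qquad\mathcal S=\{k\le M_0H/\log n,\ |\B(\theta)|\le M_1H\}.
\end{equation}
By \eqref{eq:env}, $\Ls(\theta,\theta_0)\le CH/n$ on $\mathcal S$. \qed

\subsection{Proof of Theorem \ref{th:spread}}

We show that two independent posterior draws are unlikely to be close. Write $H=H_n$.

Consider the quadtrees with at most $M_1H$ squares, all satisfying $h_Q\le1$. There are at most $e^{CH}$ of them, and each has $g_\B\le7$. For a small constant $c$,
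\[
\E\exp\Big\{c\sum_ig_\B(s_i)(1+e_i^2)\Big\}\le\Big(1+C\int g_\B\Big)^n\le e^{CH}.
\]
A union bound shows that, with probability tending to one, all these quadtrees satisfy
\begin{equation}\label{eq:unif}
\sum_ig_\B(s_i)\le CH,\qquad\sum_ig_\B(s_i)e_i^2\le CH .
\end{equation}
Moreover, with $v=\sum_ie_i^2/(n\sigma_0^2)$, we have $\sup_\sigma\log\Lambda(\theta_0,\sigma)\le n(v-1-\log v)/2=O_P(1)$. We may therefore also assume that this supremum is at most $H$.

If $\|f(s_i)\|>1$, then $e_if_i-f_i^2/2\le e_i^2/2\le g_{\B(\theta)}(s_i)e_i^2/2$. So on these events, \eqref{eq:LR} gives throughout $\mathcal S$
\[
\Lambda\le e^{CH}\Lambda^*,\qquad\Lambda^*=\exp\Big\{\sigma^{-2}\sum_{i:\|f(s_i)\|\le1}e_if_i\Big\}.
\]
For a design satisfying the first inequality in \eqref{eq:unif}, the conditional second moment of $\Lambda^*$ is at most $\exp\{C\sum_ig_{\B(\theta)}(s_i)\}\le e^{CH}$ on $\mathcal S$.

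Let $\mathcal P$ be the set of pairs in $\mathcal S\times\mathcal S$ with $\Ls(\theta,\theta')\le\kappa H/n$. Apply Proposition \ref{p:anti} with $g=\theta'$. For any $M'$, we can choose $\kappa$ so that $\Pi^{\otimes2}(\mathcal P)\le e^{-M'H}$. By the Cauchy--Schwarz inequality,
\[
\E\Big\{\int_{\mathcal P}\Lambda^*(\theta,\sigma)\Lambda^*(\theta',\sigma')\,d\Pi^{\otimes2}\ \Big|\ \text{design}\Big\}\le e^{CH-M'H}.
\]
The constants $C$ above do not depend on $M'$. For large $M'$, Markov's inequality and \eqref{eq:Z} give $\Pi(\cdot\mid\data)^{\otimes2}(\mathcal P)\to0$. For every $g$, the triangle inequality gives
\[
\Pi\big(\mathcal S\cap\{\Ls(\theta,g)\le\kappa H/(4n)\}\mid\data\big)^2\le\Pi(\cdot\mid\data)^{\otimes2}(\mathcal P).
\]
Together with \eqref{eq:S}, this proves the theorem. \qed

\subsection{Proof of Corollaries \ref{cor:part} and \ref{cor:cover}}

\begin{lemma}\label{l:label}
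Let $g$ be constant on each cell of a finite partition $\pi$, and put $\ell=4\Ls(g,\theta_0)/\Delta_n^2$. Then $\epsilon_1(\pi,\pi_0)\le\ell$ and $(k_0-|\pi|)a_n\le\ell$. If $|\pi|=k_0$ and $\ell<a_n$, then $\epsilon(\pi,\pi_0)\le2\ell$.
\end{lemma}
\begin{proof}
Label each cell by the true coefficient nearest to its value. A point whose label is not that of its true region has $\|g-\theta_0\|\ge\Delta_n/2$. So these points have total area at most $\ell$. This gives the first bound. At least $k_0-|\pi|$ labels are unused, which gives the second. If $|\pi|=k_0$ and $\ell<a_n$, the labeling is a bijection, so $\epsilon_1(\pi_0,\pi)\le\ell$ as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:part}]
Part (a) follows from Theorem \ref{th:main} and the lemma.

For (b), the posterior weight of $k$ is proportional to $W_k=\lambda^{k-k_0}(k_0!/k!)Z_k$. With probability tending to one, $W_{k_0}\ge e^{-CH_n}$. Since $\E\sum_{k>k_0}W_k\le2\lambda$, that sum is at most $\lambda^{1/2}$ with probability tending to one.

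If $k=k_0-j$ with $j\ge1$, the lemma and \eqref{eq:env} give $|\B(\theta)|\ge t_j:=cjna_n\Delta_n^2$. For large $C_*$, we have $t_j\ge C_1(D_n+k_0\log n)$, $t_j\ge6j\log(1/\lambda)$ and $k_0\le1/\lambda$. Apply Proposition \ref{p:test} to each $\Pi_{k_0-j}$. With probability tending to one,
\[
\sum_{k<k_0}W_k\le\sum_{j\ge1}(k_0/\lambda)^je^{-t_j/2}\le2\lambda .
\]
Hence $\Pi(k=k_0\mid\data)\to1$. Proposition \ref{p:test}, applied to $\Pi_{k_0}$ with $t$ a large multiple of $H_n$, now gives $\Ls(\theta,\theta_0)\le CH_n/n$ with posterior probability tending to one. The last part of the lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
Theorem \ref{th:main} gives $\Ls(\hat\theta,\theta_0)\le CH_n/n$ and, by the triangle inequality, $\hat R^2\le CH_n/n$. Theorem \ref{th:spread} gives $\hat R^2\ge cH_n/n$. Therefore $\theta_0\in\mathcal C(C)$, and so $\hat k\le k_0$.

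Every $g\in\mathcal C(M_n)$ has $\Ls(g,\theta_0)\le CM_n^2H_n/n=o(a_n\Delta_n^2)$. By the lemma, it takes at least $k_0$ values. Thus $\hat k=k_0$. A $k_0$-valued field $g$ nearest to $\hat\theta$ has $\Ls(g,\theta_0)\le4\Ls(\hat\theta,\theta_0)$, since $\theta_0$ is a competitor. Apply the lemma once more.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax}}

Put $w=(r\sqrt n)^{-1}$. Choose a multiple $J$ of $3$ with $2Aw\le1/J\le4Aw$. Divide $\D$ into $J\times J$ cells, with rows and columns numbered from zero, and fix $1\le h\le J-2$. Give row $0$ to region 1 and all rows above $h$ to region 2. In rows $1,\dots,h$, give columns congruent to $0$ modulo $3$ to region 1, and those congruent to $2$ to region 2. The other $m=hJ/3$ cells are assigned according to $\omega\in\{1,2\}^m$. Let $\theta_\omega$ equal $\pm(r/2,0,\dots,0)$ on the two regions, and let $\pi_\omega$ be the partition.

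Each free cell is adjacent to fixed cells of both regions, so both regions are connected through shared sides. Cell centers are deep. The segment between adjacent centers of one region has $d_\Gamma\ge Aw$. On the segment from a deep point to the center of its cell, $d_\Gamma\ge\max(Aw-t,t)\ge w/A$ after moving a distance $t$. So Assumption \ref{as:shape} holds.

Also $|\{d_\Gamma\le t\}|\le(h+1)/J+5t$, which gives $N_n\le C'h/w$. Take $h=\min\{J-2,\lfloor Nw/C'\rfloor\}$. Then all $\theta_\omega$ lie in $\Theta(r,N)$, and $m\ge cN$.

Changing one coordinate of $\omega$ gives Kullback--Leibler divergence at most $Cnr^2J^{-2}\le C$. By Assouad's lemma \cite[Theorem 2.12]{Ts}, any estimator of $\omega$ has maximal expected Hamming error at least $cm$. The error is at most $m$, so for some $\omega$ it is at least $cm/2$ with probability at least $c/2$.

If $\omega$ and $\omega'$ differ in $j$ places, then $\Ls(\theta_\omega,\theta_{\omega'})\ge cj/n$. Also $\epsilon(\pi_\omega,\pi_{\omega'})=2j/J^2$, because each region has at least $m$ fixed cells. Rounding an estimator to the nearest $\theta_\omega$, or the nearest $\pi_\omega$, at most doubles its error in the metric $\Ls^{1/2}$, or $\epsilon$. Both claims follow. \qed

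\section{Proof of Proposition \ref{p:evid}}\label{s:evid}

Write $w=w_n$. Put $H=H_n$ in case (a), and $H=D_n\log(nK)$ in case (b). In each case we use Proposition \ref{p:plant} to construct $k$ and $\mathbb Q$ with $k\log(nK)\le CH$ and $\Pi_k\ge e^{-CH}\mathbb Q$. We also construct a field $\theta^*=\theta^*_\pi$, constant on clusters and bounded by $A$, such that
\begin{equation}\label{eq:approx}
n\int_\D\E_{\mathbb Q}\|\theta^*(s)-\theta_0(s)\|^2\,ds\le CH .
\end{equation}

\paragraph{Construction for (a).}
Consider the vertices of $\D_{l,0}$ with $d_\Gamma\ge w/(2A)$. The blocks whose closures meet a given path form a connected subset of $\mathcal G$. By Assumption \ref{as:shape} and $K\ge C_0/w$, one connected component $W_l$ of these vertices therefore contains the blocks of all deep points of $\D_{l,0}$.

Put $a(z)=d_\Gamma(z)/(2R_0)$. Choose a maximal $Y_l\subset W_l$ for which the balls $B(z,a(z)/8)$ are disjoint. For each $v\in W_l$ there is $z\in Y_l$ with $|v-z|\le\{a(v)+a(z)\}/8$, and hence $|v-z|\le a(z)/2$. For large $C_0$ we have $1/K\le a(z)/2$, so $\V(z,a(z))$ contains $v$ and its neighbors. These boxes thus cover $W_l$ and have a connected intersection graph. They form a chain in $U_l=\bigcup_{z\in Y_l}\V(z,d_\Gamma(z)/2)$. The $U_l$ are separated, since $d_\Gamma\ge w/(4A)$ on them.

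Each ball $B(z,a(z)/8)$ contributes at least $c$ to the integral in \eqref{eq:H}. So $\sum_l|Y_l|\le CN_n$. Apply Proposition \ref{p:plant} with $k=k_0$, and let $\theta^*=\theta_{l,0}$ on the cluster containing $W_l$. Then $\theta^*=\theta_0$ at all deep points. Since $nr_n^2\le w^{-2}$,
\[
n\|\theta^*(s)-\theta_0(s)\|^2\le w^{-2}\,\I\{d_\Gamma(s)<Aw\}\le C\{w+d_\Gamma(s)\}^{-2},
\]
which gives \eqref{eq:approx}.

\paragraph{Construction for (b).}
Let $\delta\le1/12$ be a small absolute constant, and take $C_0$ large in terms of $\delta$. Choose a maximal $Y\subset\V$ for which the balls $B(z,\delta\rho(z))$ are disjoint. Since $\rho$ is Lipschitz, $k_*:=|Y|\le C\delta^{-2}D_n$. Moreover, each vertex $v$ has some $z\in Y$ with $|v-z|\le3\delta\rho(v)$ and $\rho(z)\ge\rho(v)/2$.

Apply Proposition \ref{p:plant} to the separated sets $U_z=\V(z,\delta\rho(z)/2)$, with the single boxes $C_z=\V(z,\delta\rho(z)/(2R_0))$ as chains. Let $\theta^*=\theta_0(z)$ on the cluster of $z$.

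By the invariance principle, random walk from any vertex $v$ meets $\bigcup_zC_z$ before moving by $4\delta\rho(v)$ with probability at least an absolute constant. Near $\partial\D$, this follows from the folding described in Section \ref{s:graph}.

Start the walk at $v_0$ and stop it on $\bigcup_z\tau_z$. Divide it into rounds: round $j\ge0$ begins at $v_j$ and ends when the walk is more than $\rho(v_j)/4$ from $v_j$. During this round, the walk stays in $B(v_j,\rho(v_j)/3)$, so $\rho$ changes by at most a factor of two. To complete the round, the walk must survive at least $\lfloor1/(36\delta)\rfloor$ successive trials of the kind just described. We fix $\delta$ so that this has conditional probability at most $1/8$.

Suppose the walk stops in $\tau_z$ during round $j$. Then $z\in B(v_j,\rho(v_j)/2)$. By \eqref{eq:rho},
\[
\osc\{B(v_i,\rho(v_i)/2)\}\le\frac{2}{\sqrt n\,\rho(v_i)}\le\frac{2^{i+1}}{\sqrt n\,\rho(v_0)} .
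\]
Summing over $i\le j$ gives $\|\theta_0(z)-\theta_0(s)\|\le2^{j+2}/\{\sqrt n\,\rho(v_0)\}$ for every $s$ in the block of $v_0$. Therefore
\[
n\,\E_{\mathbb Q}\|\theta^*(s)-\theta_0(s)\|^2\le\rho(v_0)^{-2}\sum_{j\ge0}8^{-j}4^{j+2}\le C\rho(s)^{-2},
\]
which gives \eqref{eq:approx}.

\paragraph{The marginal likelihood.}
The integrand in \eqref{eq:approx} is nonrandom and bounded by $4A^2$, and $H\to\infty$. By Bernstein's inequality, its sum over $s_1,\dots,s_n$ is at most $CH$ with probability tending to one. Fix such a design. With $\mathbb Q$-probability at least $1/2$, we then have $\sum_i\|\theta^*(s_i)-\theta_0(s_i)\|^2\le CH$.

Given $\pi$ and $\sigma$, the vector $\mu=(x_i^T\theta(s_i))_i$ has prior $N(0,\gamma n\sigma^2P)$. Here $P$ is the projection onto the mean vectors of fields constant on the clusters, and its rank is at most $kd$. The mean vector $\mu^*$ of $\theta^*$ lies in the range of $P$, and $\|\mu^*\|^2\le A^4n$. Integrating the Gaussian density over a unit cube about $\mu^*$ in this range shows that $\|\mu-\mu^*\|^2\le kd$ has probability at least $n^{-Ck}$. Hence the set
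\[
\mathcal R=\Big\{\sum_if_i^2\le CH,\ |\sigma-\sigma_0|\le1/n\Big\}
\]
has $\Pi_k(\mathcal R)\ge e^{-CH}$.

On $\mathcal R$, the first term in \eqref{eq:LR} is at least $-C(1+\sum_ie_i^2/n)$. The average of $\sigma^{-2}\sum_ie_if_i$ under $\Pi_k(\cdot\mid\mathcal R)$ is a centered Gaussian variable with variance at most $CH$. By Jensen's inequality,
\[
\log Z_k\ge\log\Pi_k(\mathcal R)+\int\log\Lambda\,d\Pi_k(\cdot\mid\mathcal R)\ge-CH
\]
with probability tending to one. \qed

\section{Proof of Proposition \ref{p:test}}\label{s:test}

Let $k\le\bar k$ and $b=|\B(\theta)|\ge t$. We find about $b$ disjoint squares on which $f$ is large and nearly constant, and then test on those squares.

\paragraph{Step 1: most active squares are clean.}
Call $Q$ \emph{clean} if $Q^{[10]}$ contains no midpoint of a cut edge and $\osc(Q^{[10]})\le h_Q/L$. There are at most $C\log n$ side lengths with $h_Q\le1$. So at most $Ck\log n$ active squares fail the first condition.

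If $Q$ fails the second condition, then $\rho\le11t_Q$ on $Q$, because $Q^{[10]}\subset B(s,11t_Q)$ for $s\in Q$. The number of such squares is at most
\[
\int_\D\ \sum_{Q\ni s,\ t_Q\ge\rho(s)/11}t_Q^{-2}\,ds\le CD_n .
\]
For large $C_1$, at most $b/4$ active squares are not clean.

\paragraph{Step 2: many of them are far apart.}
Call an active $Q$ \emph{crowded} if some active $Q'$ has $t_{Q'}\le2^{-13}t_Q$ and $(Q')^{[8]}\cap Q^{[8]}\ne\emptyset$. Suppose $Q$ is clean and crowded. Then $2^{13}h_Q\le1$, and some $s\in Q^{[9]}$ has $\|f(s)\|>2^{13}h_Q$.

The cluster of $s$ is not contained in $B(s,t_Q/3)$. Otherwise it would be a proper subset of $\D$, and a cut edge incident to it would have its midpoint in $Q^{[10]}$. So the cluster contains a path in $Q^{[10]}$ from $s$ to a point at distance $t_Q/3$. Along this path $\theta$ is constant, and $\theta_0$ varies by at most $h_Q$. Hence $\|f\|>2^{12}h_Q$ on the path.

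Every dyadic square of side $2^{-12}t_Q$ meeting the path is therefore active, and there are at least $2^{12}/3$ of them. A given square arises in this way from at most $23^2$ squares $Q$. So the number of clean crowded squares is at most $3\cdot23^2\cdot2^{-12}b<b/2$.

At least $b/4$ active squares are thus clean and not crowded. If two of them have intersecting sets $Q^{[8]}$, their sides differ by a factor less than $2^{13}$. Each one consequently conflicts with a bounded number of others. A greedy choice gives at least $2c_1b$ clean active squares with disjoint $Q^{[8]}$, where $c_1>0$ is absolute.

\paragraph{Step 3: many of them are not thin.}
Choose $p$ with $32p^{c_1}\le e^{-2}$, and take $\eta=\eta(p)$ from Proposition \ref{p:thin}. Let $\mathcal N$ be the event that, for some $b'\ge t$, some quadtree with $b'$ squares contains at least $c_1b'$ thin squares with disjoint $Q^{[8]}$. Then
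\[
\Pi(\mathcal N)\le\sum_{b'\ge t}16^{b'}2^{b'}p^{c_1b'}\le e^{-t}.
\]
Outside $\mathcal N$, at least $c_1b$ of the squares from Step 2 are not thin. Call this family $\mathcal Q$.

Put $c_0=(2A)^{-1/2}$ and $\delta=c_0/(4A)$. Let $\mathcal U$ be a finite $\delta$-net of the unit sphere of $\mathbb R^d$, and require $L\ge1/\delta$. For $Q\in\mathcal Q$, choose $s\in Q$ with $\|f(s)\|>h_Q$. Choose $u_Q\in\mathcal U$ within $\delta$ of $f(s)/\|f(s)\|$. The cluster of $s$ contains a dyadic square $S_Q\subset Q^{[8]}$ of side $\eta t_Q$. On this square $\|f-f(s)\|\le\delta\|f(s)\|$, because $Q$ is clean. It follows that
\begin{equation}\label{eq:sign}
s_i\in S_Q,\ |x_i^Tu_Q|\ge c_0\quad\Longrightarrow\quad\sign(x_i^Tu_Q)f_i\ge c_0h_Q/2 .
\end{equation}

\paragraph{Step 4: tests.}
A \emph{witness of size $b$} consists of a quadtree with $b$ squares, a subfamily $\mathcal Q$ of at least $c_1b$ squares with $h_Q\le1$ and disjoint $Q^{[8]}$, and, for each $Q\in\mathcal Q$, a vector $u_Q\in\mathcal U$ and a dyadic square $S_Q\subset Q^{[8]}$ of side $\eta t_Q$. There are at most $e^{C_3b}$ witnesses of size $b$, where $C_3$ does not depend on $L$. For a witness, put
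\[
q_i=\sum_{Q\in\mathcal Q}h_Q\,\I(s_i\in S_Q,\ |x_i^Tu_Q|\ge c_0)\sign(x_i^Tu_Q),\qquad V=\sum_iq_i^2 .
\]
The $q_i$ are independent and lie in $[-1,1]$. Assumption \ref{as:data} gives $\mathbb P(|x_i^Tu|\ge c_0\mid s_i)\ge1/(2A^3)$ for unit vectors $u$. Hence $\E V\ge2c_2L^2b$, where $c_2=c_1\eta^2/(4A^4)$. By Chernoff's bound,
\[
\mathbb P(V<c_2L^2b)\le\exp(-c_2L^2b/4).
\]

Now condition on the design, and consider $\Psi=\sum_iq_i\sign\{y_i-x_i^T\theta_0(s_i)\}$. Under the truth it has mean zero. Under $(\theta,\sigma)$ the $i$th sign has mean $2\Phi(f_i/\sigma)-1$. If \eqref{eq:sign} holds for all $Q\in\mathcal Q$ and $\sigma\le A$, the mean of $\Psi$ is at least
\[
\sum_i|q_i|\big[2\Phi\{c_0|q_i|/(2A)\}-1\big]\ge c_3V .
\]
By Hoeffding's inequality, the test $\I(\Psi\ge c_3V/2)$ has both error probabilities at most $\exp(-c_3^2V/8)$.

Fix $L$ so large that $c_2L^2\min\{1/4,c_3^2/8\}\ge C_3+1$. Let $\mathcal X$ be the event that $V\ge c_2L^2b$ for every witness of every size $b\ge t$. Let $\phi$ be the maximum of the corresponding tests. Then $\mathbb P(\mathcal X^c)\le2e^{-t}$ and $\E(\I_{\mathcal X}\phi)\le2e^{-t}$.

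By Step 3, every parameter outside $\mathcal N$ with $k\le\bar k$ and $|\B(\theta)|\ge t$ satisfies \eqref{eq:sign} for one of these witnesses. On $\mathcal X$, its type II error is thus at most $e^{-t}$. Fubini's theorem, applied given the design, yields
\[
\E\Big[\I_{\mathcal X}(1-\phi)\int_{\{k\le\bar k,\ |\B(\theta)|\ge t\}}\Lambda\,d\Pi\Big]\le e^{-t}+\Pi(\mathcal N)\le2e^{-t}.
\]
Markov's inequality completes the proof. \qed

\section{Proof of Proposition \ref{p:anti}}\label{s:anti}

Assumption \ref{as:visible} forces $w_n\to0$, so $nr_n^2w_n^2=1$. Take $t=uw_n$ and the points $z_1,\dots,z_m$ of that assumption, where $u$ is chosen below. Let $\vartheta_j$ be the value of $\theta_0$ on the first of the two squares in $B(z_j,t)$. Put $\Delta=r_n/(2A)\le1$ and $\psi_j(v)=\min\{\|v-\vartheta_j\|/\Delta,1\}$. Then $\psi_j\circ\theta_0$ equals $0$ on the first square and $1$ on the second, and
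\begin{equation}\label{eq:psi}
\Delta\,|\psi_j(v)-\psi_j(v')|\le\min\{\|v-v'\|,1\}.
\end{equation}
Let $G_j=\psi_j\circ g$. By \eqref{eq:psi},
\[
\sum_j\int_{B(z_j,t)}(G_j-\psi_j\circ\theta_0)^2\le4A^2MH_nw_n^2\le4A^3Mu^{-1/A}\,mt^2 .
\]
Fix $u=u(A,M)$ so large that at least $m/2$ of these integrals are at most $(t/A)^2/9$. Consider only such $j$. The mean of $G_j$ is at most $1/3$ on the first square and at least $2/3$ on the second.

Let $\zeta$ be the reciprocal of a positive integer. By subdivision, there are two squares of side $\zeta t/A$ with the same two properties. Join them by at most $C/\zeta$ squares of that side in $B(z_j,t)$, with consecutive squares overlapping in at least half their area. If $G_j$ has standard deviation at most $v$ on two consecutive squares, its means on them differ by at most $2\sqrt2\,v$. Hence $G_j$ has variance at least $c\zeta^2$ on one of these squares, say $S_j$. This square depends on $g$ but not on $\T$. If $\theta$ is constant on $S_j$, then \eqref{eq:psi} gives
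\begin{equation}\label{eq:cost}
\int_{S_j}\min\{\|\theta-g\|^2,1\}\ge c\zeta^4t^2\Delta^2\ge c_4\zeta^4/n .
\end{equation}

Since $m\ge A^{-1}u^{-2}H_n$, we can fix $p$ such that $2^mp^{m/4}\le e^{-M'H_n}$. Then fix $\zeta\le1/R(p)$. Since $Kt\to\infty$, the blocks meeting $S_j$ lie in $\V(v_j,\zeta t)$ for large $n$, where $v_j$ is one of them. The sets $U_j=\V(v_j,R(p)\zeta t)$ are separated.

Suppose $k\le MH_n/\log n$ and $\Ls(\theta,g)\le c_4\zeta^4m/(8n)$. By \eqref{eq:cost}, $\theta$ is constant on at most $m/8$ of the $S_j$. For large $n$, at most $k\le m/8$ of the $U_j$ contain a cut edge. So for at least $m/4$ indices, $\V(v_j,\zeta t)$ meets more than one component of $\T|_{U_j}$. By Proposition \ref{p:local} and a union bound over sets of indices, this has probability at most $2^mp^{m/4}$. Take $\kappa=c_4\zeta^4/(8Au^2)$. \qed

\section{Graph results and theory}\label{s:graph}

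\subsection{Preliminary lemmas}

For $U\subsetneq\V$, identify all vertices outside $U$ and take a uniform spanning tree of the resulting multigraph. Its edges inside $U$ form the \emph{wired forest} $F_U$. Put $F_\V=\T$, for which the connectivity statements below are trivial. We use three published facts.

\smallskip
\emph{Comparison.} Identifying vertices makes the uniform spanning tree stochastically smaller. This follows from the Feder--Mihail inequality \cite{FM}; see \cite[Chapters 4 and 10]{LP} and \cite{ABNW}. If $U_1,\dots,U_m$ are separated, identifying all other vertices leaves pieces that share only one vertex. Therefore $(\T|_{U_j})_j$ stochastically dominates independent copies of the $F_{U_j}$. For increasing events $E_j$ of the edges inside $U_j$, this gives
\begin{equation}\label{eq:dom}
\mathbb P\Big(\bigcap_j\{\T|_{U_j}\in E_j\}\Big)\ge\prod_j\mathbb P(F_{U_j}\in E_j),\qquad
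\mathbb P\Big(\bigcap_j\{\T|_{U_j}\notin E_j\}\Big)\le\prod_j\mathbb P(F_{U_j}\notin E_j).
\end{equation}

\emph{Wilson's algorithm} \cite{Wi}. Begin with the absorbing set $\Ab=\V\setminus U$. Run a random walk from any vertex until it meets $\Ab$, and add its loop erasure to $\Ab$. Repeating this, in any order of starting vertices, generates $F_U$. A walk absorbed inside $U$ joins an existing component. At every stage, each vertex of $\Ab$ is joined to $\V\setminus U$ by a path in $\Ab$.

\emph{Beurling's estimate} \cite{Ke,LL}. Suppose a path in $\mathbb Z^2$ joins a point within distance $\delta t$ of $v$ to a point farther than $t$ from $v$. Then simple random walk from $v$ meets the path before leaving the ball of radius $t$, except with probability at most $C\delta^{1/2}$.

\smallskip
The last fact transfers to $\mathcal G$. Repeated reflection in the sides of $\D$ folds the infinite lattice onto $\V$. This map is $1$-Lipschitz and fixes $\V$. It sends simple random walk to random walk on $\mathcal G$ with some holding steps, and these do not affect loop erasure. Thus, at any stage of Wilson's algorithm:
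\begin{equation}\label{eq:beur}
\begin{gathered}
\text{if $\V(v,t)\subset U$ and $\Ab$ meets $\V(v,\delta t)$, then the walk from $v$ is absorbed}\\
\text{without leaving $\V(v,t)$, except with probability at most $C\delta^{1/2}$.}
\end{gathered}
\end{equation}
In this section $c$ and $C$ are absolute. An $a$-net of a box is a maximal subset with pairwise distances exceeding $a$. The next lemma is a version of Schramm's argument \cite{Sc}.

\begin{lemma}\label{l:fill}
For every $p>0$ there is $\delta>0$ with the following property. Suppose $\V(z,3t)\subset U\ne\V$, and every vertex of $\V(z,2t)$ is within $\delta t$ of the current set $\Ab$. Then the algorithm can be continued until $\V(z,t)\subset\Ab$ so that, with conditional probability at least $1-p$, all the new walks are absorbed inside $U$.
\end{lemma}
\begin{proof}
Put $t_j=t(1+2^{-j/2})$ and $a_j=\delta t2^{-j}$. At stage $j\ge1$, run walks from an $a_j$-net of $\V(z,t_j)$. This net has at most $C4^j\delta^{-2}$ points. Before this stage, every vertex of $\V(z,t_{j-1})$ is within $a_{j-1}$ of $\Ab$. If $a_{j-1}<1/K$, these vertices already lie in $\Ab$, and we stop.

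Otherwise, by \eqref{eq:beur} and for small $\delta$, a walk at any vertex of $\V(z,t_{j-1})$ is absorbed before moving by $Ca_{j-1}$ with probability at least $1/2$. To leave $\V(z,t_{j-1})$ from $\V(z,t_j)$, a walk must survive at least $c2^{j/2}/\delta$ such trials. The probability that any walk does so is at most
\[
\sum_{j\ge1}C4^j\delta^{-2}\,2^{-c2^{j/2}/\delta},
\]
which tends to zero with $\delta$.
\end{proof}

\begin{lemma}\label{l:glue}
For every $p\in(0,1)$ there is $R(p)\ge3$ with the following property. Suppose the boxes $\V(z_i,t_i)$, $i\le m$, have a connected intersection graph, and $\V(z_i,R(p)t_i)\subset U$. Then their union lies in one component of $F_U$ with probability at least $(1-p)^m$.
\end{lemma}
\begin{proof}
Order the boxes so that each one after the first meets an earlier one. Run the first walk from $z_1$, and then treat the boxes in order. When box $i$ is reached, it meets $\Ab$.

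Take $\delta$ from Lemma \ref{l:fill} for $p/2$. Run walks from a $\delta t_i$-net of $\V(z_i,2t_i)$. Each starts within $3t_i$ of $\Ab$. By \eqref{eq:beur}, all are absorbed inside $U$, except with probability $C\delta^{-2}(R-2)^{-1/2}$. This is at most $p/2$ for large $R=R(p)$. Then fill $\V(z_i,t_i)$ by Lemma \ref{l:fill}.

Given the past, all walks for box $i$ are absorbed inside $U$ with probability at least $1-p$. If this happens for every $i$, no component other than that of $z_1$ has been created.
\end{proof}

\begin{lemma}\label{l:thick}
For every $p\in(0,1)$ there is $\eta'\in(0,1/3]$ with the following property. If $\V(z,3t)\subset U$, then with probability at least $1-p$, every component of $F_U$ meeting $\V(z,t)$ contains a box $\V(v,\eta't)$ with $v\in\V(z,2t)$.
\end{lemma}
\begin{proof}
Take $\delta$ from Lemma \ref{l:fill} for $p/2$. Let $X$ be a $\delta t$-net of $\V(z,2t)$, so that $|X|\le C\delta^{-2}$. Run walks from $X$ and then apply that lemma. With probability at least $1-p/2$, every component meeting $\V(z,t)$ contains a point of $X$.

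Put $p'=p\delta^2/(2C)$ and $\eta'=1/R(p')$. For $v\in X$ we have $\V(v,t)\subset U$. By Lemma \ref{l:glue} with $m=1$, the box $\V(v,\eta't)$ lies in the component of $v$, except with probability $p'$. A union bound over $X$ completes the proof.
\end{proof}

\subsection{Proof of Propositions \ref{p:local}--\ref{p:thin}}

\begin{proof}[Proof of Proposition \ref{p:local}]
The event that a box lies in one component is increasing. Apply Lemma \ref{l:glue} to each box separately, and use the second inequality in \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:plant}]
Let $\tau_j$ be the smallest subtree of $\T$ containing $C_j$. By Lemma \ref{l:glue} and the first inequality in \eqref{eq:dom}, we have $\tau_j\subset U_j$ for all $j$ with probability at least $2^{-m}$. Condition on this event and on the $\tau_j$. Then $\T$ is uniform among the spanning trees containing them.

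Let $\mathcal F$ be the set of spanning forests with $k$ components, each containing one $\tau_j$. Each of the trees just described is a member of $\mathcal F$ plus $k-1$ edges. So there are at most $|\mathcal F|(2K^2)^{k-1}$ such trees. Conversely, each member of $\mathcal F$ extends to one of them. The $k-1$ added edges are the ones cut with probability at least $K^{-2(k-1)}$. Each member of $\mathcal F$ therefore arises with conditional probability at least $K^{-5k}/|\mathcal F|$.

Define $\mathbb Q$ by drawing the $\tau_j$ from their conditional law, and then a uniform member of $\mathcal F$. This forest is generated by Wilson's algorithm with initial absorbing set $\bigcup_j\tau_j$. Running the first walk from $v$ gives the stated probabilities.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:thin}]
Take $\eta'$ from Lemma \ref{l:thick}, and let $\eta\le\eta'/2$ be a power of two. If $t_Q<1/K$, declare that $Q$ is never thin. Any block meeting $Q$ then contains a dyadic square of side $t_Q/4$ inside $Q^{[1]}$, so (b) holds.

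If $t_Q\ge1/K$, fix a block $z$ meeting $Q$, and put $U_Q=\V(z,6t_Q)$. Declare $Q$ thin if $\T|_{U_Q}$ fails the conclusion of Lemma \ref{l:thick} with $t=2t_Q$. That conclusion is an increasing event. The set $U_Q$ and its neighbors lie in $Q^{[8]}$, so disjoint sets $Q^{[8]}$ give separated sets $U_Q$. Part (a) follows from \eqref{eq:dom}.

For (b), all blocks meeting $Q$ lie in $\V(z,2t_Q)$, and no edge inside $U_Q$ is cut. Each cluster meeting $Q$ therefore contains a box $\V(v,2\eta't_Q)\subset U_Q$. The blocks of this box cover a square of side $2\eta't_Q$ in $Q^{[8]}$. That square contains a dyadic square of side $\eta t_Q$.
\end{proof}

\end{document}
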